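# LAST-ITERATE RATES FOR MIXED EQUILIBRIUM PROBLEMS IN INFINITE DIMENSIONS: A QUADRIC CRITERION FOR SMOOTH KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a smooth strongly convex kernel with bounded derivatives on a bounded convex body in an infinite-dimensional Hilbert space. We determine the worst-case error of the last iterate for three constant-step methods built on $K$: the proximal iteration for monotone mixed equilibrium problems, and mirror-prox and optimistic mirror descent, with a small step, for Lipschitz monotone variational inequalities. If the graph of $K$ lies on a quadric, this error has exact order $n^{-1/2}$. For every other such kernel it stays bounded away from zero, and the proximal iteration has no rate even with a problem-dependent constant.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C33.

*Key words and phrases.* Mixed equilibrium problem, auxiliary problem, Bregman distance, last-iterate rate, quadric.

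## 1. Introduction

Consider a closed convex subset $C$ of a real Hilbert space $H$, a convex function $\varphi:C\to\mathbb R$ and a monotone bifunction $\Theta:C\times C\to\mathbb R$. The mixed equilibrium problem asks for $x^*\in C$ with

$$\text{(MEP)}\qquad \Theta(x^*,z)+\varphi(z)-\varphi(x^*)\ge0,\quad\forall z\in C.$$

We write $\Omega$ for its solution set and measure the error of a point $x\in C$ by

$$\operatorname{gap}(x)=\sup_{z\in C}\{\varphi(x)-\varphi(z)-\Theta(x,z)\}.$$

This number is nonnegative and vanishes exactly on $\Omega$.

Yao, Zhou and Liou [21] approximated solutions of (MEP) that are also fixed points of an asymptotically $k$-strict pseudo-contraction. When that mapping is the identity and their function $\eta$ is $\eta(z,y)=z-y$, their second scheme reads

$$\text{(YZL)}\qquad\begin{cases}\Theta(y_n,z)+\varphi(z)-\varphi(y_n)+\dfrac1r\langle K'(y_n)-K'(x_n),z-y_n\rangle\ge0,\quad\forall z\in C,\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n.\end{cases}$$

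Here $K$ is a strongly convex kernel, and the first line defines the resolvent $y_n=S_rx_n$. The choice $\alpha_n=1$ gives the Bregman proximal point method [8]. Freedom in choosing $K$ is the attraction of the method, but the theorems of [21] assume that $S_r$ is firmly nonexpansive, as it is for $K=\frac12\|\cdot\|^2$.

For that kernel the last iterate is well understood. The proximal point method has the rate $n^{-1/2}$ [4], which is sharp [11]. The same rate holds for the extragradient and optimistic gradient methods [6, 9, 10]. For other kernels there are best-iterate bounds [1], local rates under nondegeneracy conditions [2], and game-dependent rates for the entropy [15]. Cai et al. [5] ruled out a uniform last-iterate rate for optimistic methods with the entropy and some other steep kernels. Their examples depend on approaching the boundary, where those kernels are singular.

This leads to the question of which regular kernels keep the Euclidean guarantee when nothing is assumed about $S_r$. We answer it when $H$ is infinite-dimensional, $C$ is bounded with nonempty interior, $K$ is smooth and strongly convex with bounded derivatives, and the step is constant (and small, for the explicit methods). A last-iterate rate exists if and only if the graph of $K$ lies on a quadric, and its order is then $n^{-1/2}$.

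Thus $\sqrt{1+\|x\|^2}$ has the Euclidean rate, although it is not quadratic. On the other hand, $\frac12\|x\|^2+\varepsilon\langle e,x\rangle^4$ has no rate for any $\varepsilon>0$ and $e\ne0$, although it is non-Euclidean in one coordinate only.

The upper bound adapts the Euclidean residual estimates of [6, 9, 10] by a conformal weight. For the lower bound we use a single nonlinear coordinate to pass energy through infinitely many resonances, from arbitrarily slow oscillations to fast ones. The idea of a chain of resonant transfers comes from the work of Colliander et al. [7] on the Schrödinger equation.

## 2. Preliminaries

Throughout, $H$ is infinite-dimensional, and $C$ is bounded, closed and convex with nonempty interior. The kernel satisfies:

(K) $K$ is $C^\infty$ on an open set containing $C$, each of its derivatives is bounded on $C$, and $\sigma\|h\|^2\le K''(x)[h,h]\le\nu\|h\|^2$ for $x\in C$, $h\in H$, where $\sigma>0$.

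The function $\varphi$ is convex and lower semicontinuous, and $\Theta(x,x)=0$. We use the following conditions:

(H1) $\Theta(x,y)+\Theta(y,x)\le0$;

(H2) $\Theta(\cdot,y)$ is concave and upper semicontinuous;

(H3) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

For the explicit methods we replace them by the following condition, with $L$ fixed:

(V) $\Theta(x,y)=\langle Ax,y-x\rangle$, where $A:C\to H$ is monotone and $L$-Lipschitz, and $0<rL\le\sigma/3$.

Unlike [21], we do not assume that $K'$ is weak-to-strong continuous. That would force weakly convergent sequences in $C$ to converge in norm.

Multiplying $\Theta$ and $\varphi$ by $r$, we take $r=1$ from now on and write $S=S_r$. The letters $c,M$ denote positive constants that may change from line to line. We need four known results.

**Lemma 2.1.**

(i) ([3]) *Let $\Xi:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. Then $\Xi(x,\cdot)\ge0$ for some $x\in C$.*

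(ii) ([13]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

(iii) ([16]) *Given $n$, $\varepsilon>0$ and finitely many Lipschitz functions on the unit sphere of an infinite-dimensional Hilbert space, there is an $n$-dimensional subspace on whose unit sphere each of them oscillates by less than $\varepsilon$.*

(iv) ([20]) *A smooth function of $(z,t)\in\mathbb R^d\times\mathbb R$ that is even in $t$ has, near the origin, the form $F(z,t^2/2)$ with $F$ smooth.*

Call $(y,v)\in C\times H$ a *residual pair* if

$$\Theta(y,z)+\varphi(z)-\varphi(y)\ge\langle v,z-y\rangle,\quad\forall z\in C.$$

Thus $y=Sx$ means that $(y,K'(x)-K'(y))$ is a residual pair, and $p\in\Omega$ means that $(p,0)$ is one. The *product* of two pairs $(y,v),(y',v')$ is $\langle v-v',y-y'\rangle$. By monotonicity it is nonnegative for residual pairs. With Lemma 2.1(i), this shows that $S$ is well defined and $\Omega\neq\emptyset$. Moreover,

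$$\operatorname{gap}(y)\le\|v\|\operatorname{diam}C\ \text{ for a residual pair }(y,v),\qquad \operatorname{gap}(x)\ge\sigma\|x-Sx\|^2. \tag{1}$$

The Bregman distance $D(z,x)=K(z)-K(x)-\langle K'(x),z-x\rangle$ satisfies

$$D(z,x)-D(z,y)-D(y,x)=\langle K'(x)-K'(y),y-z\rangle. \tag{2}$$

We also use the local solvability of $K'(y)=v$. If $C$ contains the ball of radius $\varepsilon$ about $x$ and $\|v-K'(x)\|<\sigma\varepsilon$, there is a solution with $\sigma\|y-x\|\le\|v-K'(x)\|$. It is the minimizer of $K-\langle v,\cdot\rangle$ on $C$.

We call $K$ a *quadric kernel* if its graph lies in the zero set of a nonzero continuous polynomial of degree at most two on $H\times\mathbb R$. Equivalently, $\frac b2K^2+lK$ is a polynomial of degree at most two on $C$, for some number $b$ and continuous affine function $l$, not both zero. We call $K$ *divisible at* $x\in\operatorname{int}C$ if

$$\theta_x(h)=\frac{K'''(x)[h,h,h]}{3K''(x)[h,h]},\qquad\theta_x(0)=0,$$

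is linear in $h$. The next lemma is a form of the Maschke–Pick–Berwald theorem [18]. We include a proof for Hilbert spaces.

**Lemma 2.2.** *$K$ is a quadric kernel if and only if it is divisible at every interior point. In that case there is a function $P=bK+l$, bounded above and below on $C$ by positive constants, such that*

$$P\,K'''[h,h,h]+3P'[h]\,K''[h,h]=0. \tag{3}$$

*Proof.* For $P=bK+l$, the left side of (3) is the third derivative of $\frac b2K^2+lK$ in the direction $h$. Hence a quadric kernel satisfies (3), and $P^3K''[h,h]$ is constant on segments with direction $h$. Since $K$ is not affine, $P\not\equiv0$. It follows that $P(x)^3/P(y)^3\in[\sigma/\nu,\nu/\sigma]$ on $C$. We may take $P>0$, and (3) gives divisibility.

Conversely, suppose $K$ is divisible everywhere and put $g=K''$. By polarization,

$$K'''[h_1,h_2,h_3]=\sum_{\rm cyc}\theta(h_1)g(h_2,h_3).$$

Taking $h_2=h_3$ fixed shows that $\theta$ is a smooth one-form. Put $Z(d,h)=(\partial_d\theta)(h)-\theta(d)\theta(h)$. Differentiating the identity in the direction $d$ and subtracting a fully symmetric tensor, we find that

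$$\sum_{\rm cyc}Z(d,h_1)g(h_2,h_3)$$

is symmetric in $(h_1,h_2,h_3,d)$. Let $w$ be a $g$-unit vector that is $g$-orthogonal to $h$ and $d$. Comparing the arguments $(h,w,w,d)$ and $(h,d,w,w)$ gives $Z(d,h)=Z(w,w)g(d,h)$. Any two pairs $(d,h)$ admit a common $w$, so $Z$ is a scalar multiple of $g$.

In particular $\theta$ is closed, and $\theta=-P'/P$ for a smooth $P>0$ on $\operatorname{int}C$. Then $P''=-PZ=bg$ for a smooth function $b$. The symmetry of $P'''$ gives $b'[d]g(w,w)=b'[w]g(d,w)$ for all $d,w$, so $b$ is constant. Thus $P=bK+l$ and (3) holds. Hence $K$ is a quadric kernel. □

The following lemma is a variant of Krauss's representation of monotone operators by saddle functions [14].

**Lemma 2.3.** *Let $\{(x_i,v_i)\}\subset C\times H$ be a bounded family with nonnegative mutual products. Then all its members are residual pairs for $\varphi=0$ and some Lipschitz $\Theta$ satisfying* (H1)–(H3).

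*Proof.* Let $\|v_i\|\le M$, and suppose first that the family is finite. Put $m_{ij}=\frac12\langle v_i+v_j,x_j-x_i\rangle$. Then $m_{ji}=-m_{ij}$ and $m_{ij}\ge\langle v_i,x_j-x_i\rangle$. With $\lambda,\mu$ ranging over probability vectors, define

$$\Theta(x,y)=\max_\lambda\min_\mu\Big\{\sum\lambda_i\mu_jm_{ij}-M\Big\|x-\sum\lambda_ix_i\Big\|+M\Big\|y-\sum\mu_jx_j\Big\|\Big\}.$$

The expression in braces is jointly concave in $(x,\lambda)$ and jointly convex in $(y,\mu)$. By the minimax theorem, $\Theta$ is concave-convex and $\Theta(y,x)=-\Theta(x,y)$. It is $M$-Lipschitz in each variable. Concentrating $\lambda$ at $i$ gives $\Theta(x_i,y)\ge\langle v_i,y-x_i\rangle$. For an infinite family, take a pointwise cluster point of these bifunctions along the finite subfamilies. □

A *scale* is a nondecreasing function $\omega:(-\infty,t_0]\to(0,1]$ that tends to $0$ at $-\infty$ and satisfies $\omega(t)\le M\omega(t-1)$. For $s<t$ we write

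$$\Delta\phi=\phi(t)-\phi(s),\qquad m=\min\{1,\omega(t)(t-s)\}.$$

In estimates involving $s$ and $t$, $\omega$ means $\omega(t)$. We decrease $t_0$ whenever necessary.

The next lemma is the main construction. It gives a motion that obeys a strict monotonicity inequality, although its speed tends to zero in the remote past.

**Lemma 2.4.** *Let $f$ be smooth near $0$, with $f(0)=0$, $f'(0)>0$ and $f''(0)\ne0$. Let $V(u)=\int_0^uf$ and $E>0$. There are a scale $\omega$ and a smooth curve $(u,w):(-\infty,t_0]\to\mathbb R\times\ell^2$, whose $k$th derivative is $O(\omega^k)$ for $k=1,2,3$, such that $u(t)\to0$ as $t\to-\infty$ and*

$$V(u)+\tfrac12\|w\|^2=E,\qquad \Delta\dot u\,\Delta f(u)+\langle\Delta\dot w,\Delta w\rangle\le-c\,\omega^{3/2}m^2. \tag{4}$$

*Proof.* Rescaling $u$ and $w$, we may assume that $f(u)=u+g(u)$ with $g(u)=-u^2+O(u^3)$.

*Step 1. The resonances.* Put

$$\omega_j=(2/3)^j,\quad\delta_j=\omega_j^{1/42},\quad\kappa_j=2\omega_j\delta_j^2\delta_{j-1}^4,\quad\lambda_j=\omega_j\delta_j^7.$$

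For a large $j_0$ let $\Lambda=\{0\}\cup\{\omega_j,2\omega_j:j\ge j_0\}$. Regard $Y=\ell^2(\Lambda;\mathbb C)$ as a real Hilbert space, with the bounded skew operator $(Jy)_\mu=i\mu y_\mu$. Define a unit vector $\mathbf e$ by

$$\mathbf e_{\omega_j}=-4\delta_{j-1}^2,\qquad\mathbf e_{2\omega_j}=\delta_j^2,$$

and a suitable $\mathbf e_0>0$. For $j>j_0$, let $Y_j$ consist of the vectors supported on $\omega_j$, $2\omega_j$ and $3\omega_j=2\omega_{j-1}$.

For finitely supported $\xi$ put $q(\xi)=-\langle\mathbf e,\xi\rangle^2$, and expand $q(e^{tJ}\xi)=\sum_{\mu'}q_{\mu'}(\xi)e^{i\mu't}$, a finite sum. Define quadratic mappings into $Y$ by

$$B(\xi)_\mu=i\mu\,\mathbf e_\mu q_\mu(\xi),\qquad\Psi(\xi)_\mu=\mathbf e_\mu\sum_{\mu'\ne\mu}\frac{\mu}{\mu'-\mu}q_{\mu'}(\xi).$$

Since $q_{\mu'}(e^{tJ}\xi)=e^{i\mu't}q_{\mu'}(\xi)$, we have

$$\Psi'(\xi)J\xi+B(\xi)=J\big(\Psi(\xi)+q(\xi)\mathbf e\big). \tag{5}$$

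On $Y_j+Y_{j+1}$ the ratios $\mu'/\omega_j$ lie in a fixed finite set. The ratios $\mu/\omega_j$ lie in a fixed set that accumulates only at $0$ and $\infty$. So the quotients $\mu/(\mu'-\mu)$ are uniformly bounded. On this subspace, therefore, the norms of $\langle\mathbf e,\cdot\rangle$, $J$, $\Psi$ and $B$ are respectively

$$O(\delta_j^2),\quad O(\omega_j),\quad O(\delta_j^4),\quad O(\omega_j\delta_j^6). \tag{6}$$

For $0\le z\le1$ let

$$a(z)=(a_1,a_2,a_3)=\Big(\tfrac12z(1-z^2),\ (1-z^2)\sqrt{1-z^2/2},\ \tfrac12z(3-z^2)\Big).$$

This is a regular injective arc on the unit sphere from $(0,1,0)$ to $(0,0,1)$, and

$$za_2\,a'(z)=\big(a_2(4a_1-a_3),\ -4a_1^2-2a_1a_3,\ 3a_1a_2\big).$$

Let $\xi\in Y_j$ have coordinates $\xi_{k\omega_j}=-iRa_k(z)e^{ik\vartheta}$, $k=1,2,3$, with $R>0$. Then $\langle\mathbf e,\xi\rangle=R\sum u_k\sin k\vartheta$, where $u_k=\mathbf e_{k\omega_j}a_k$. The coefficients of $\cos\vartheta,\cos2\vartheta,\cos3\vartheta$ in $(\sum u_k\sin k\vartheta)^2$ are

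$$u_2(u_1+u_3),\qquad u_1u_3-\tfrac12u_1^2,\qquad-u_1u_2.$$

None of $4\omega_j,5\omega_j,6\omega_j$ belongs to $\Lambda$. Hence $B(\xi)\in Y_j$, and substitution gives

$$B(\xi)_{k\omega_j}=-iR^2\kappa_j\,za_2(z)\,a_k'(z)e^{ik\vartheta}. \tag{7}$$

*Step 2. A chain of transfers.* Let $z_*$ solve $z_*'=z_*a_2(z_*)$ with $z_*(0)=1/2$. It tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The convergence is exponential, and its derivatives decay exponentially. Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$.

Stage $j>j_0$ is parametrized by $\tau\in[-j^2,j^2]$. On it we put

$$z=\begin{cases}\chi(\tau+j^2)z_*(\tau),&\tau\le0,\\1-\chi(j^2-\tau)(1-z_*(\tau)),&\tau\ge0,\end{cases}$$

$$\lambda=\lambda_{j+1}+(\lambda_j-\lambda_{j+1})\chi(z),\qquad\frac{dR}{d\tau}=-\frac{\lambda}{\kappa_j},\qquad\frac{dt}{d\tau}=\frac1{\kappa_jR}.$$

Concatenate the stages in decreasing order of $j$, with $R$ continuous and $R\to\sqrt E$ as $j\to\infty$. In stage $j$, $R$ decreases by $O(j^2\delta_j)$, so $R\ge\sqrt E/2$ if $j_0$ is large. Stage $j$ occupies a time interval $I_j$ of length comparable to $j^2/\kappa_j$. These intervals fill a left half-line.

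On $I_j$ set $\omega=\omega_j$ and $\delta=\delta_j$, and define $\xi(t)\in Y_j$ by $\xi_{k\omega_j}=-iRa_k(z)e^{ik\omega_jt}$. Near a junction both adjacent formulas describe the same single mode, so $\xi$ is smooth. Its $k$th derivative is $O(\omega^k)$, and $\|\xi\|=R$. By (7),

$$\dot\xi=J\xi+B(\xi)-\lambda\xi+\epsilon,\qquad\epsilon\in Y_j,\quad\|\epsilon\|+\|\dot\epsilon\|\le Me^{-cj^2}\quad\text{on }I_j. \tag{8}$$

We claim that for $s<t\in I_j$, uniformly as $j\to\infty$,

$$\|\Delta\xi\|\ge c\delta_j^7m,\qquad|\Delta\lambda|\le M\lambda_j\|\Delta\xi\|,\qquad|\Delta\lambda\,\Delta R|=o(\lambda_j)\|\Delta\xi\|^2. \tag{9}$$

The first estimate follows from $\|\Delta\xi\|\ge|\Delta R|=\int_s^t\lambda R$ and $|I_{j+1}|\ge1/\omega_j$.

For the others, put $Z=z-j$ on $I_j$. This function is continuous and nondecreasing, and $\|\Delta\xi\|\ge c\min\{1,\Delta Z\}$. Indeed, if $s\in I_j$, compare the moduli of the coordinates and use the regularity of the arc $a$. If $s\in I_{j+1}$, use the coordinates $2\omega_{j+1}$ and $3\omega_j$, with $a_2\ge(1-z)/\sqrt2$ and $a_3\ge z$. For earlier $s$, the vectors $\xi(s)$ and $\xi(t)$ are orthogonal. Since $|\Delta\lambda|\le M\lambda_j\min\{1,\Delta Z\}$, the second estimate follows.

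If $\Delta Z\ge1/6$, then $|\Delta R|\le\sqrt E-R(t)=o(1)\|\Delta\xi\|$. If $\Delta Z<1/6$ and $\Delta\lambda\ne0$, then $s\in I_j$ and $z\in[\frac16,\frac56]$ on $[s,t]$. There $dz/d\tau\ge c$, so $|\Delta R|\le M\delta_j\Delta Z$. This proves (9).

*Step 3. Removal of the nonresonant terms.* Let $\beta$ be a nonnegative power of $\omega$. Write $\phi=\mathcal O(\beta)$ if

$$\|\phi(t)\|\le M\beta(t)\quad\text{and}\quad\|\Delta\phi\|\le M\beta(t)\|\Delta\xi\|\quad\text{for all }s<t.$$

These orders multiply under products. By (8) and (9), $\lambda=\mathcal O(\omega\delta^7)$ and $\epsilon=\mathcal O(\omega^2)$.

The linear and bilinear maps associated with (6) may be applied to functions taking values in $Y_i$ on each $I_i$, and they multiply orders by the bounds in (6). For $s\in I_j\cup I_{j+1}$ this follows from multilinearity. For earlier $s$ it follows from $\|\Delta\xi\|\ge c$.

Now put

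$$y=\xi+\Psi(\xi),\qquad u=\langle\mathbf e,y\rangle,\qquad\tilde y=y+q(\xi)\mathbf e.$$

These rules give

$$y-\xi,\ \tilde y-\xi=\mathcal O(\delta^4),\quad u=\mathcal O(\delta^2),\quad\dot u=\mathcal O(\omega\delta^2),\quad g(u)-q(\xi)=\mathcal O(\delta^6).$$

From (5) and (8),

$$\dot y=J\tilde y-\lambda\xi+\epsilon+\Psi'(\xi)(\dot\xi-J\xi)=J\tilde y-\lambda\xi+\mathcal O(\omega\delta^{10}).$$

Since $J$ is skew, (9) now yields, for large $j$,

$$\begin{aligned}\langle\Delta\dot y,\Delta y\rangle+\Delta\dot u\,\Delta g(u)&=\langle\Delta\dot y,\Delta\tilde y\rangle+\Delta\dot u\,\Delta\big(g(u)-q(\xi)\big)\\&=-\langle\Delta(\lambda\xi),\Delta\xi\rangle+O(\omega\delta^8)\|\Delta\xi\|^2\\&=-\frac{\lambda(t)+\lambda(s)}2\|\Delta\xi\|^2-\frac12\Delta\lambda\,\Delta(R^2)+o(\lambda_j)\|\Delta\xi\|^2\\&\le-c\lambda_j\|\Delta\xi\|^2.\end{aligned} \tag{10}$$

*Step 4. Restoring the energy.* Let $G=\frac12\|y\|^2+\int_0^ug=V(u)+\frac12\|y-u\mathbf e\|^2$. The same rules give

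$$G=\tfrac12R^2+\mathcal O(\delta^4),\qquad\dot G=\langle\dot y,\tilde y\rangle+\dot u\big(g(u)-q(\xi)\big)=-\lambda R^2+\mathcal O(\omega\delta^8).$$

Put $\zeta=\sqrt{2E-2G}$ and $\zeta_0=\sqrt{2E-R^2}$. Then

$$\zeta=\zeta_0+\mathcal O(\delta^4),\qquad\dot\zeta=\lambda R^2/\zeta_0+\mathcal O(\omega\delta^8).$$

As functions of $R$, $R^2/\zeta_0$ increases and $\zeta_0$ decreases. Hence

$$\Delta\dot\zeta\,\Delta\zeta\le M|\Delta\lambda\,\Delta R|+M\omega\delta^8\|\Delta\xi\|^2=o(\lambda_j)\|\Delta\xi\|^2. \tag{11}$$

Set $w=(y-u\mathbf e,\zeta)\in\mathbf e^\perp\oplus\mathbb R\cong\ell^2$. The energy identity and the derivative bounds hold by construction. The left sides of (10) and (11) add up to the left side of the inequality in (4). By (9), the sum is at most $-c\omega\delta^{21}m^2=-c\omega^{3/2}m^2$. □

We now transfer this motion to any kernel that fails to be divisible. We allow $s=-\infty$, with $m=1$.

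**Lemma 2.5.** *Suppose $K$ is not divisible at $\bar x$, and let $\mathcal B\subset C$ be a closed ball about $\bar x$. There are a scale $\omega$ and constants $c,M$ with the following property. For every finite $\mathcal T\subset[-\infty,t_0]$ there are a smooth curve $X:(-\infty,t_0]\to\mathcal B$ and a point $X(-\infty)\in\mathcal B$ such that $\|X^{(k)}\|\le M\omega^k$ for $k=1,2,3$, and*

$$\langle\Delta W_0,\Delta X\rangle\ge c\,\omega^{3/2}m^2\quad\text{for }s<t\text{ in }\mathcal T. \tag{12}$$

*Here $W_0=-\frac d{dt}K'(X)$ and $W_0(-\infty)=0$.*

*Proof.* *Step 1. A rotationally symmetric model.* Give $H$ the equivalent inner product $K''(\bar x)$, with norm $|\cdot|$, and put $\kappa(x)=D(\bar x+x,\bar x)$. The homogeneous function $\theta_{\bar x}$ is nonlinear on some plane $\Pi$.

Fix a small $r_0$. Apply Lemma 2.1(iii) to the functions $w\mapsto\kappa(z+tw)$, with $(z,t)$ in a fine finite net. We obtain an $n$-dimensional subspace $H_n\perp\Pi$ such that

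$$|\kappa(z+w)-\kappa(z+w')|\le1/n$$

for $z\in\Pi$ and $w,w'\in H_n$ with $|z|\le r_0$ and $|w|=|w'|\le r_0$. Let $U_n:\Pi\oplus\ell^2\to H$ be a linear isometry that fixes $\Pi$ and maps $\mathbb R^n$ onto $H_n$.

By the Arzelà–Ascoli theorem, a subsequence of $\kappa\circ U_n$ converges with all derivatives on each $\Pi\oplus\mathbb R^d$, for $|z|,|w|<r_0$. The limit depends only on $z$ and $|w|$. By Lemma 2.1(iv), near the origin it equals

$$\mathcal K(z,w)=F(z,\tfrac12|w|^2)$$

with $F$ smooth. Composing the $U_n$ with one orthogonal transformation of $\ell^2$, we can arrange this convergence on any prescribed finite-dimensional subspace.

The Hessian of $\mathcal K$ at $0$ is the identity. Hence

$$F(z,q)=\kappa(z)+q\big(1+\tfrac13\ell(z)\big)+O(|q||z|^2+q^2)$$

with $\ell$ linear on $\Pi$. Choose a unit vector $h\in\Pi$ for which $\gamma=K'''(\bar x)[h,h,h]$ differs from $\ell_0=\ell(h)$. From now on restrict $z$ to $\mathbb Rh\cong\mathbb R$.

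*Step 2. A level surface.* The function $\mathcal E=zF_z+2qF_q-F$ has $\mathcal E_q(0,0)=1$. So its level curve through $(0,q_0)$ is a graph $q=q(z)$, depending smoothly on small $q_0$. Along it put

$$b=F_q,\qquad u=F_z-F_z(0,q_0),\qquad f=zb.$$

For $q_0=0$ we have, up to $O(z^3)$,

$$q=-\frac{z^2}2,\qquad u=z+\Big(\frac\gamma2-\frac{\ell_0}6\Big)z^2,\qquad f=z+\frac{\ell_0}3z^2.$$

Thus $f=u+\frac12(\ell_0-\gamma)u^2+O(u^3)$. By continuity, for small $q_0>0$, $f$ is a function of $u$ that satisfies the hypotheses of Lemma 2.4. Fix such a $q_0$. Along the level curve $z\,du+2q\,db+b\,dq=0$. Multiplication by $b$ shows that $V(u)+b^2q$ is a constant $E>0$.

Take $(u,w)$ from Lemma 2.4 and put $x=(f(u),w)/b$. Then $\frac12|w/b|^2=q$, so

$$\mathcal K'(x)=(u+F_z(0,q_0),\,w).$$

Introduce a new time by $dt'=b\,dt$, and let $v=-d\mathcal K'(x)/dt'=-(\dot u,\dot w)/b$. The energy identity gives $\langle v,x\rangle=0$. Therefore

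$$\begin{aligned}\langle\Delta v,\Delta x\rangle&=-\langle v(t),x(s)\rangle-\langle v(s),x(t)\rangle\\&=-\frac{\Delta\dot u\,\Delta f(u)+\langle\Delta\dot w,\Delta w\rangle}{b(t)b(s)}\ge c\,\omega^{3/2}m^2.\end{aligned}$$

Since $b$ is a smooth function of $u$ close to $1$, this inequality and the derivative bounds persist in the new time, which we call $t$ again. Let $x(-\infty)$ be a weak cluster point of $x(s)$ as $s\to-\infty$, and put $v(-\infty)=0$. As $v(s)\to0$ in norm, the inequality extends to $s=-\infty$.

*Step 3. Return to $K$.* Set $X=\bar x+U_nx$. If $q_0$ is small, this curve lies in $\mathcal B$, and its derivative bounds do not depend on $U_n$. The left side of (12) involves only Hessians of $\kappa\circ U_n$ at finitely many points and in finitely many directions. So it converges to $\langle\Delta v,\Delta x\rangle$. For large $n$, (12) holds with half the preceding constant. □

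## 3. Main results

We consider one implicit algorithm and two explicit ones.

**Algorithm 3.1.** *Assume* (H1)–(H3). *Choose $x_0\in C$ and put $x_{n+1}=Sx_n$.*

**Algorithm 3.2.** *Assume* (V). *Let $Q(x,v)$ be the minimizer of $\langle v,\cdot\rangle+\varphi+D(\cdot,x)$ on $C$. Choose $x_0=y_{-1}\in C$. Mirror-prox* [17] *is*

$$y_n=Q(x_n,Ax_n),\qquad x_{n+1}=Q(x_n,Ay_n),$$

*and optimistic mirror descent* [19] *is*

$$y_n=Q(x_n,Ay_{n-1}),\qquad x_{n+1}=Q(x_n,Ay_n).$$

For each of the three methods and $n\ge1$, let $\rho_n$ be the supremum of $\operatorname{gap}(x_n)$ over all its admissible problems and all starting points.

**Theorem 3.1.** *Let $H$, $C$ and $K$ be as in Section 2, and let $K$ be a quadric kernel. Then each of the three methods satisfies*

$$c\,n^{-1/2}\le\rho_n\le M\,n^{-1/2},\qquad n\ge1.$$

*Proof.* We treat the methods together. For Algorithm 3.1 put $y_n=x_{n+1}$ and $e_n=0$. For Algorithm 3.2 put $e_n=Ax_n-Ay_{n-1}$. Let $\bar e_n=e_n$ for the optimistic method and $\bar e_n=0$ otherwise. Define

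$$a_n=x_n-y_n,\quad b_n=x_n-x_{n+1},\quad d_n=\|a_n-b_n\|,\quad s_n^2=\|a_n\|^2+d_n^2,$$

$$w_{n+1}=K'(x_n)-K'(x_{n+1})+e_{n+1},\qquad w_n'=K'(x_n)-K'(y_n)+\bar e_n,$$

with $d_{-1}=0$. Then $\|e_n\|\le\sigma d_{n-1}/3$, and $(x_n,w_n)$ is a residual pair for $n\ge1$.

First we show that $\sum s_n^2\le M$. Let $p\in\Omega$. In Algorithm 3.2, test the optimality condition for $x_{n+1}$ at $p$ and that for $y_n$ at $x_{n+1}$. Monotonicity and (2) give

$$\begin{aligned}D(p,x_n)-D(p,x_{n+1})&\ge\frac\sigma2s_n^2+\langle Ay_n-Ax_n+\bar e_n,x_{n+1}-y_n\rangle\\&\ge\frac\sigma2s_n^2-\frac\sigma3(\|a_n\|+d_{n-1})d_n\\&\ge\sigma\Big(\frac16\|a_n\|^2+\frac14d_n^2-\frac16d_{n-1}^2\Big).\end{aligned} \tag{13}$$

For Algorithm 3.1 the final bound follows directly from (2). Summation proves the claim.

Next, for $n\ge1$,

$$\langle w_{n+1},b_n\rangle\le\langle w_n,a_n\rangle+\langle w_n',b_n-a_n\rangle. \tag{14}$$

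For Algorithm 3.1 this says that a product of residual pairs is nonnegative. For Algorithm 3.2, test the optimality conditions for $x_n,y_n,x_{n+1}$ at $y_n,x_{n+1},x_n$ respectively, add them, and use $\langle Ax_n-Ax_{n+1},b_n\rangle\ge0$.

Let $G=K''(x_n)$, $|h|^2=\langle Gh,h\rangle$ and $|w|_*^2=\langle G^{-1}w,w\rangle$. By Taylor's formula,

$$w_n'=Ga_n+\bar e_n+O(s_n^2),\qquad w_{n+1}=Gb_n+e_{n+1}+O(s_n^2).$$

Completing squares in (14), we obtain

$$|w_{n+1}|_*^2\le|w_n|_*^2-|w_n-Ga_n|_*^2-|a_n-b_n|^2+|w_{n+1}-Gb_n|_*^2+2\|\bar e_n\|d_n+O(s_n^2d_n).$$

Here $|a_n-b_n|^2\ge\sigma d_n^2$, $|e_{n+1}|_*^2\le\sigma d_n^2/9$ and $2\|\bar e_n\|d_n\le\sigma(d_{n-1}^2+d_n^2)/3$. Hence

$$|w_{n+1}|_*^2+\frac{5\sigma}9d_n^2\le|w_n|_*^2+\frac\sigma3d_{n-1}^2+O(s_n^2d_n+s_n^4). \tag{15}$$

We now use the quadric condition to move the norm from $x_n$ to $x_{n+1}$. With $P$ from Lemma 2.2, put

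$$E_n=P(x_n)^{-3}\Big(\langle K''(x_n)^{-1}w_n,w_n\rangle+\frac\sigma3d_{n-1}^2\Big).$$

The derivative of $x\mapsto P(x)^{-3}\langle K''(x)^{-1}w_{n+1},w_{n+1}\rangle$ at $x_n$ in the direction $b_n$ is

$$-P^{-4}\big(3P'[b_n]K''[h,h]+PK'''[b_n,h,h]\big),\qquad h=G^{-1}w_{n+1}=b_n+O(d_n+s_n^2).$$

By (3), this is $O(s_n^2d_n+s_n^4)$. Taylor's formula and (15) therefore give

$$E_{n+1}\le E_n-cd_n^2+M(s_n^2d_n+s_n^4)\le E_n+Ms_n^4.$$

We also have $s_n^2\le ME_n$. For Algorithm 3.1 this follows from (14). For Algorithm 3.2, note that $x_n=Q(x_n,Ax_n-w_n)$ and that $Q(x,\cdot)$ is $1/\sigma$-Lipschitz. Thus $\sigma\|a_n\|\le\|w_n\|+\|\bar e_n\|$ and $3d_n\le\|a_n\|+d_{n-1}$.

Consequently $E_{n+1}\le(1+Ms_n^2)E_n$, and so $E_n\le ME_k$ for $1\le k\le n$. Since $E_{k+1}\le Ms_k^2$, we get

$$nE_n\le M\sum_{k=1}^nE_k\le M.$$

The upper bound follows from (1).

For the lower bound, take $p\in\operatorname{int}C$, a skew linear isometry $J$ of $H$, $\varphi=0$ and $Ax=\varepsilon J(x-p)$ with $0<\varepsilon\le\min\{L,\sigma/3\}$. The bifunction $\langle Ax,y-x\rangle$ is affine in each variable, so it is admissible for all three methods. Fix $x_0\ne p$ so close to $p$ that, by (13), all $x_n$ and $y_n$ stay a fixed distance from the boundary. Then $a_n,b_n=O(\varepsilon)$, and (2) gives

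$$D(p,x_n)-D(p,x_{n+1})=D(x_{n+1},x_n)+\langle Ay_n,x_{n+1}-y_n\rangle=O(\varepsilon^2).$$

For $\varepsilon=cN^{-1/2}$ with $c$ small, $D(p,x_N)\ge D(p,x_0)/2$. Hence $\operatorname{gap}(x_N)\ge c\|Ax_N\|\ge cN^{-1/2}$. □

We turn to the converse.

**Theorem 3.2.** *Let $H$, $C$ and $K$ be as in Section 2, and suppose $K$ is not a quadric kernel. Then $\inf_n\rho_n>0$ for each of the three methods. The same holds for* (YZL), *under* (H1)–(H3), *with any constant $\alpha_n=\alpha\in(0,1]$. In all cases it suffices to take $\varphi=0$.*

*Proof.* By Lemma 2.2, $K$ is not divisible at some interior point $\bar x$. Fix a closed ball $\mathcal B\subset C$ about $\bar x$, and apply Lemma 2.5 to the concentric ball of half the radius.

Let $t_*$ be a sufficiently negative time. All conditions imposed on it below are independent of $N$. Given $N\ge1$, put $\tau_n=t_*+\alpha(n-N)$ and take the curve $X$ corresponding to $\mathcal T=\{-\infty,\tau_{-1},\dots,\tau_{N+1}\}$. Define

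$$\hat X(t)=X(t)+\frac{X(t+\alpha)-X(t)}\alpha,\qquad W=K'(X)-K'(\hat X),$$

with $\hat X(-\infty)=X(-\infty)=p$ and $W(-\infty)=0$. Then $\hat X(t)\in\mathcal B$ for $t\le t_*$.

By Taylor's formula, $\hat X-X$ and $W$ are $O(\omega)$ with derivatives $O(\omega^2)$. Also $W-W_0$ is $O(\omega^2)$ with derivative $O(\omega^3)$. Since $\omega$ is nondecreasing,

$$\|\Delta X\|\le Mm,\qquad\|\Delta(\hat X-X)\|+\|\Delta W\|\le M\omega m,\qquad\|\Delta(W-W_0)\|\le M\omega^2m.$$

For $s<t\le t_*$ in $\mathcal T$, (12) therefore gives

$$\langle\Delta W,\Delta\hat X\rangle\ge(c\omega^{3/2}-M\omega^2)m^2\ge\frac c2\,\omega^{3/2}m^2. \tag{16}$$

Put $x_n=X(\tau_n)$. By (12) and $\|\Delta W_0\|\le M\omega m$, we have

$$\|x_{N+1}-x_N\|\ge c_0>0, \tag{17}$$

where $c_0$ depends on $t_*$ but not on $N$.

By (16) and Lemma 2.3, the pairs $(\hat X(\tau_n),W(\tau_n))$, $n\le N$, are residual pairs of one problem. For that problem $Sx_n=\hat X(\tau_n)$, so $x_{n+1}=(1-\alpha)x_n+\alpha Sx_n$. By (1) and (17), $\operatorname{gap}(x_N)\ge\sigma c_0^2$. This settles (YZL) and Algorithm 3.1.

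For Algorithm 3.2 take $\alpha=1$, so that $\hat X(\tau_n)=x_{n+1}$. For $0\le n\le N$ define $y_n$ by

$$K'(y_n)=K'(x_n)-W(\tau_{n-1})=K'(x_{n+1})+W(\tau_n)-W(\tau_{n-1}).$$

Such a point exists in $\mathcal B$, and $\|y_n-x_{n+1}\|\le M\omega(\tau_n)^2$. For distinct times in $\mathcal T$ we have $m\ge\omega$. Hence replacing $x_{n+1}$ by $y_n$, at either time, changes the product in (16) by only $O(\omega^2m^2)$.

It follows that, if $t_*$ is sufficiently negative, any two of the pairs

$$(x_{n+1},W(\tau_n))\ \ (-1\le n\le N),\qquad(y_n,W(\tau_n))\ \ (0\le n\le N),\qquad(p,0)$$

satisfy $L\langle v-v',x-x'\rangle\ge\|v-v'\|^2$. The assignment $x\mapsto x-2v/L$ is thus nonexpansive on these data. Extend it to a nonexpansive $T$ by Lemma 2.1(ii), and put $A=\frac L2(I-T)$.

Then $A$ is monotone and $L$-Lipschitz, with $Ax_0=W(\tau_{-1})$ and $Ax_{n+1}=Ay_n=W(\tau_n)$. Both methods of Algorithm 3.2 therefore generate exactly the points $x_n,y_n$. Moreover $Sx_N=x_{N+1}$, so again $\operatorname{gap}(x_N)\ge\sigma c_0^2$. □

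In Theorem 3.2 the problem depends on $N$. For Algorithm 3.1, a single problem defeats any proposed rate.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $\epsilon_n>0$ and $\epsilon_n\to0$. There are a Lipschitz $\Theta$ satisfying* (H1)–(H3) *and a point $x_0\in C$ such that Algorithm 3.1, with $\varphi=0$, satisfies*

$$\limsup_{n\to\infty}\frac{\operatorname{gap}(x_n)}{\epsilon_n}=\infty.$$

*Proof.* Let $O$ be the nonempty open set of interior points at which $K$ is not divisible. Given $x_0,\dots,x_m\in C$, put $v_n=K'(x_{n-1})-K'(x_n)$. Call this sequence a *chain with target* $p\in O$ if the pairs $(x_1,v_1),\dots,(x_m,v_m),(p,0)$ have strictly positive mutual products.

By (16) and (17) with $\alpha=1$, every small ball about a point of $O$ contains arbitrarily long chains, with their targets, whose last step is at least a constant $c_0>0$ depending on the ball. We show how to prolong a given chain by one of these.

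*Step 1. Reaching the target.* Let $\psi(x)=\|x-p\|+\frac12\|x-p\|^2$. For small $\varepsilon>0$, the pairs $(x_n,v_n-\varepsilon\psi'(x_n))$ and $(p,0)$ still have positive products. Take $\Theta$ for them from Lemma 2.3, and put $\varphi=\varepsilon\psi$. The chain is the beginning of an orbit of Algorithm 3.1 for this problem. Continue that orbit.

Since $\Theta(x_n,p)\le-\Theta(p,x_n)\le0$, we have $\langle v_n,x_n-p\rangle\ge\varepsilon\|x_n-p\|$. By (13), $v_n\to0$. So there is a first $l>m$ with $x_l=p$. The points $x_1,\dots,x_l$ are distinct, because $D(p,x_n)$ decreases strictly up to $n=l$. As $\varphi$ is strongly convex, the pairs $(x_n,v_n)$, $n\le l$, have positive mutual products. Those with $n<l$ also have positive products with $(p,0)$.

*Step 2. Choosing a hyperplane.* These strict inequalities survive small changes of $x_{l-1}$. First move that point into $\operatorname{int}C$.

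After clearing denominators, $\theta_p(a+b)-\theta_p(a)-\theta_p(b)$ is a nonzero polynomial in $(a,b)$. So it is nonzero on a dense set. Choose such a pair close to an orthonormal pair in $v_l^\perp$. By a further small change of $x_{l-1}$, replace $v_l$ by its projection onto $\{a,b\}^\perp$. Now the restriction of $K$ to the hyperplane $p+v_l^\perp$ is not divisible at $p$.

*Step 3. Attaching a new chain.* In a small ball about $p$ in this hyperplane, take a chain $z_0,\dots,z_N$ for the restricted kernel, with target $p'\in O$ and last step at least $c_0$. Its products do not change when the full gradient $K'$ is used. Define $x^*$, close to $x_{l-1}$, by $K'(x^*)=K'(z_0)+v_l$, and consider

$$x_0,\dots,x_{l-2},\ x^*,\ z_1,\dots,z_N.$$

The vector attached to $z_1$ has been increased by $v_l$. This does not affect the products among the new pairs, since $v_l$ is orthogonal to the hyperplane. Each new pair, including $(p',0)$, is close to $(p,v_l)$ or to $(p,0)$, uniformly in $N$. So, if the ball is small enough, its products with the earlier pairs are positive. We have obtained a chain with target $p'$.

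Since $c_0$ does not depend on $N$, in the $k$th repetition of this procedure we can make the last index $m_k$ so large that

$$\sigma\|x_{m_k}-x_{m_k-1}\|^2>k\,\epsilon_{m_k-1}.$$

The next repetition alters no old term except possibly $x_{m_k}$, and alters that one as little as we please. Thus this inequality is preserved, and every term eventually stops changing. The resulting infinite family $(x_n,v_n)$ is bounded and has positive products. Lemma 2.3 makes $\{x_n\}$ an orbit of Algorithm 3.1, and (1) finishes the proof. □

The three theorems combine into the following classification.

**Corollary 3.1.** *For $H$, $C$ and $K$ as in Section 2, the following are equivalent:*

(i) *$K$ is a quadric kernel;*

(ii) *$\rho_n\to0$ for one of the three methods;*

(iii) *$\rho_n$ has exact order $n^{-1/2}$ for all three;*

(iv) *there is a positive sequence $\epsilon_n\to0$ such that every orbit of Algorithm 3.1 satisfies $\operatorname{gap}(x_n)=O(\epsilon_n)$, with a constant that may depend on the problem and on $x_0$.*

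**Corollary 3.2.** *For $H$ and $C$ as in Section 2, the conditions of Corollary 3.1 hold for $K(x)=\sqrt{1+\|x\|^2}$. They hold for $K(x)=-\sqrt{1-\|x\|^2}$ if $\sup_{x\in C}\|x\|<1$. They fail for every polynomial kernel of degree greater than two that satisfies* (K).

*Proof.* The first two kernels satisfy (K), and their squares are quadratic. If a polynomial $K$ is a quadric kernel, then $P$ is a polynomial. On each line with direction $h$ through an interior point, $P^3K''[h,h]$ is a nonzero constant. Both factors must then be constant, so $K'''=0$. □

Finally, we return to the assumption on the resolvent made in [21].

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, there is a problem satisfying* (H1)–(H3) *for which the powers of $S$ have no common Lipschitz constant. In particular, $S$ is not nonexpansive in any equivalent norm, and it is not an asymptotically $k$-strict pseudo-contraction for any $k<1$.*

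*Proof.* Take the problem and orbit of Theorem 3.3 with $\epsilon_n=n^{-1/2}$. A common Lipschitz constant would give $\|x_{n+1}-x_n\|\le M\|x_{j+1}-x_j\|$ for $j\le n$. The steps are square summable by (13), so they would be $O(n^{-1/2})$. By (1), this contradicts Theorem 3.3. The powers of an asymptotically $k$-strict pseudo-contraction do have a common Lipschitz constant; see [12] or [21, Lemma 2.3(i)]. □
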